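\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Risk}{\mathcal R}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\fdrhat}{\widehat{\mathrm{fdr}}}

\title{Predictive recursion for sparse multiple testing:\\ Bayes optimality and its breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PRtest thresholds a local false discovery rate estimated by predictive recursion with weights $(i+1)^{-\gamma}$. We ask what the recursion learns when only a fraction $n^{-\beta}$ of the $n$ cases is non-null. With a known null and a sparse initial guess, PRtest is asymptotically Bayes optimal if $\beta<\gamma$, and the choice $\gamma=1-(\log n)^{-1/2}$ makes it optimal for every $\beta<1$. If $\beta>\gamma$, the fitted distribution loses its mass on large effects and attributes the discoveries to a single spurious effect size, which we identify. The rejection threshold nevertheless matches the oracle's up to a second critical value of $\beta$, at the price of an explicit positive false discovery rate. Beyond that value power is lost. We compute the exact limit of the risk, averaged over sample sizes. For the default $\gamma=0.67$ the two critical values are $0.67$ and $0.845$.
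\end{abstract}

\section{Introduction}

In genomics, neuroscience and other fields where many hypotheses are screened at once, the cases of interest are usually a small minority. The standard description of such data is the two-groups model \citep{efron}, in which z-scores $Z_1,\ldots,Z_n$ have density
\[ f(z)=\pi f_0(z)+(1-\pi)f_1(z). \]
The Bayes rule flags a case when its local false discovery rate $\pi f_0/f$ is small. \citet{mt12} proposed an empirical Bayes version, PRtest, that leaves the distribution of the effects unspecified. They write $f$ as a normal location mixture whose mixing distribution has an atom at zero and a density elsewhere. They estimate it by the predictive recursion (PR) of \citet{newton}, a single pass through the data in which the $i$th score has weight $w_i=(i+1)^{-\gamma}$, with $\gamma=0.67$. The approach has since been extended to covariates \citep{scott,lin}.

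A natural benchmark for such a test is \emph{asymptotic Bayes optimality under sparsity}, or ABOS. It requires that the ratio of the risk to that of the Bayes oracle tend to one as $1-\pi\to0$. \citet{bcfg} introduced the notion and showed that the Benjamini--Hochberg procedure, at a suitable level, has it whenever $1-\pi\propto n^{-\beta}$ with $0<\beta\le1$; see \citet{nr} and \citet{dg} for related results. From their simulations, \citet{mt12} suggested that PRtest may be ABOS too.

However, the available theory for PR concerns a fixed mixing distribution. This is true of the convergence results of \citet{tmg}, \citet{mt09} and \citet{ff}, of the testing guarantees of \citet{lin}, and of the empirical Bayes optimality results of \citet{martin}, who notes that the sparse case is open. Moreover, the Kullback--Leibler bound of \citet{mt09} is $o(n^{-(1-\gamma)})$, which can be far larger than the entire non-null proportion. Sparsity also brings a difficulty of its own. The recursion discounts its past over about $n^\gamma$ steps, while signals arrive about $n^\beta$ steps apart.

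In this paper we ask what PR learns when these two time scales compete, and in particular when the signals arrive more slowly than it forgets them. There are three regimes. For $\beta<\gamma$, PRtest is ABOS. For $\beta$ between $\gamma$ and an explicit $\beta_\gamma$, the estimates of the non-null proportion and of the effect sizes are both badly wrong, but the two errors cancel in the rejection threshold. The test has the oracle's power and misses optimality only by a constant fraction of false discoveries. For $\beta>\beta_\gamma$ the cancellation fails, and the limiting power tends to zero as $\beta\uparrow1$. Thus the suggestion of \citet{mt12} is correct over the range of their simulations and false in general. A change of weights, at no computational cost, makes it correct for all $\beta<1$.

Section~\ref{S:model} gives the model. Section~\ref{S:opt} treats the optimal regime and Section~\ref{S:sparse} the other two. Section~\ref{S:ex} evaluates the limits for the default weights. Proofs are in the appendices.

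\section{Model specification}
\label{S:model}

Let $\phi$ be the standard normal density and put $\ell=(2\log n)^{1/2}$. For each $n$ the pairs $(\theta_i,Z_i)$ are independent, with $Z_i\mid\theta_i\sim{\sf N}(\theta_i,1)$. The effect $\theta_i$ is $0$ with probability $1-\eps$ and is otherwise distributed as $\omega\xi$, where
\begin{equation}\label{eq:model}
\eps=n^{-\beta+o(1)},\quad 0<\beta<1,\qquad \omega/\ell\to1 .
\end{equation}
The variable $\xi$ has a fixed, bounded, everywhere positive density, and $Ee^{c|\xi|}<\infty$ for some $c>0$. A centered normal $\xi$ gives the ``verge of detectability'' of \citet{bcfg}. As in that paper, the null distribution is known.

Fix $r\in(0,1)$. A false discovery costs $1-r$ and a missed signal costs $r$, so the Bayes oracle rejects when the true local false discovery rate is below $r$. If $g$ is the non-null density of $Z_i$, the oracle's risk per case is
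\begin{equation}\label{eq:oracle}
\Risk^\star=\int\min\{(1-r)(1-\eps)\phi,\ r\eps g\}\ \sim\ r\eps\,P(|\xi|\le\sqrt\beta).
\end{equation}
Indeed, for any $\delta>0$ the second term is eventually the smaller one on $|z|<(\sqrt\beta-\delta)\ell$, and the first integrates to $o(\eps)$ on $|z|>(\sqrt\beta+\delta)\ell$. The oracle's threshold is thus $\sqrt\beta\,\ell$ to first order.

\section{Predictive recursion and Bayes optimality}
\label{S:opt}

We write the mixing variable $u$ on the scale of the z-scores. The initial guess $\Psi_0$ has mass $\pi_0$ at zero and spreads the remainder over $[-\tau,\tau]$ with density $\psi_0(u)\propto u^2$, as in \citet{mt12}. Those authors select $\pi_0$ and $\tau$ by a regularized marginal likelihood. Here they are any deterministic numbers with
\begin{equation}\label{eq:tuning}
n^{-2}\le1-\pi_0\le n^{-1},\qquad \log^2n\le\tau\le\log^3n ,
\end{equation}
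which requires no knowledge of $\beta$ or of the law of $\xi$. With $w_i=(i+1)^{-\gamma}$, the recursion is
\[
\Psi_i(du)=\Bigl\{1-w_i+w_i\frac{\phi(Z_i-u)}{f_{i-1}(Z_i)}\Bigr\}\Psi_{i-1}(du),
\qquad f_i(z)=\int\phi(z-u)\,\Psi_i(du).
\]
From now on a subscript on $f$ refers to the step of the recursion. Put $\pi_k=\Psi_k(\{0\})$ and $\fdrhat_k=\pi_k\phi/f_k$. Applied to the first $k$ cases, PRtest rejects those with $\fdrhat_k(Z_i)<r$. The same data are used for fitting and for testing. If $\FP_k$ and $\FN_k$ count the false discoveries and the missed signals, the risk per case is
\[ \Risk_k=k^{-1}E\{(1-r)\FP_k+r\FN_k\}. \]

\begin{thm}\label{thm:opt}
Suppose that either $\gamma\in(2/3,1)$ is fixed and $\beta<\gamma$, or $\gamma=1-(\log n)^{-1/2}$ and $\beta<1$. Then
\[ E\int(\sqrt{f_n}-\sqrt f\,)^2=o(\eps)\qquad\text{and}\qquad \Risk_n/\Risk^\star\to1 . \]
The same holds if $\Psi_n$ is averaged over any number of orderings chosen independently of the data.
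\end{thm}

See Appendix~\ref{A:opt} for a proof. It uses Kullback--Leibler divergence as a Lyapunov function, following \citet{gt} and \citet{tmg}. It passes from time averages to the last iterate by the device of \citet{sz}, in which past iterates serve as comparators. That device normally needs bounded gradients, and here the likelihood ratios can be exponentially large. Lemma~\ref{lem:step} gives a one-step inequality that needs no bound on them.

\section{PRtest beyond the critical sparsity}
\label{S:sparse}

Now let $2/3<\gamma<\beta<1$. The fit is described by an effect size $a_*\ell$, a mass $n^{-b_*}$ and a threshold $t_*\ell$. The first constant is
\begin{equation}\label{eq:a}
a_*=\begin{cases}\sqrt\beta-\sqrt{\beta-\gamma},&\beta\le1/(2-\gamma),\\[2pt]
\gamma\sqrt{(1-\beta)/(1-\gamma)},&\beta\ge1/(2-\gamma).\end{cases}
\end{equation}
For $0\le a<\sqrt\beta$ put
\[ b_0(a)=\beta-(\sqrt\beta-a)^2+\tfrac12(\sqrt\beta-2a)_+^2,\qquad b(a)=\max\{b_0(a),\ \beta+\gamma-1\}, \]
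and define
\begin{equation}\label{eq:bt}
b_*=b(a_*),\qquad t_*=\frac{b_*+a_*^2}{2a_*}.
\end{equation}
As $\beta$ increases from $\gamma$ to $1$, $a_*$ decreases continuously from $\sqrt\gamma$ to $0$. Hence there is a unique $\beta_\gamma\in(\gamma,1)$ at which
\[ a_*=\max\{\sqrt\beta/2,\ \sqrt\beta-\sqrt{1-\gamma}\}. \]
Substitution shows that for $\beta<\beta_\gamma$ we have $t_*=\sqrt\beta\in(a_*,2a_*)$ and $b_*>\beta+\gamma-1$. For $\beta>\beta_\gamma$ we have $t_*>\sqrt\beta$.

Some of our statements concern a typical sample size. Let $n_1=\lceil n/\log n\rceil$, and let $I$ be uniform on $\{n_1,\ldots,n-1\}$, independently of the data. Convergence in probability at $I$ amounts to convergence at all but $o(n)$ of the sample sizes up to $n$. Write $\Psi_k(du\mid z)\propto\phi(z-u)\Psi_k(du)$ for the fitted posterior.

\begin{thm}\label{thm:fit}
Let $2/3<\gamma<\beta<1$ and $\delta>0$.
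\begin{itemize}
\item[(a)] With probability tending to one, $\Psi_k\{|u|>(a_*+\delta)\ell\}\le e^{-n\eps}$ for all $n_1\le k\le n$.
\item[(b)] If $0\le x<t_*$, then $\inf_{|z|\le x\ell}\fdrhat_k(z)\to1$ in probability along every sequence $k\in[n_1,n]$.
\item[(c)] If $|x|>t_*$, then, in probability,
\[ \frac{-\log\fdrhat_I(x\ell)}{\log n}\to2a_*(|x|-t_*),\qquad
\Psi_I\bigl(|u/\ell-a_*\operatorname{sign}x|\le\delta\ \big|\ x\ell\bigr)\to1 . \]
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{A:fit}. A score just beyond the threshold and a score ten times as large are both assigned the effect $a_*\ell$. This value is below the threshold and does not depend on the law of $\xi$. Part (c) also gives $1-\pi_I\ge n^{-b_*-o_P(1)}$. Since $b_*\le\gamma$, the non-null proportion is overestimated by a power of $n$. The next theorem shows how much of this damage reaches the test.

\begin{thm}\label{thm:risk}
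Let $2/3<\gamma<\beta<1$ with $\beta\ne\beta_\gamma$. Put $p_*=P(|\xi|>t_*)$, $\alpha=\sqrt\beta/a_*$, and
\[ \kappa=\frac{\{r/(1-r)\}^\alpha}{\alpha\,\Gamma(\alpha-1)\,\Gamma(2-\alpha)}\quad\text{if }\beta<\beta_\gamma,
\qquad \kappa=0\quad\text{if }\beta>\beta_\gamma . \]
Then $E\{\FP_I/(I\eps)\}\to\kappa p_*$ and $E\{\FN_I/(I\eps)\}\to1-p_*$. Consequently
\begin{equation}\label{eq:ratio}
\frac1{n-n_1}\sum_{k=n_1}^{n-1}\frac{\Risk_k}{\Risk^\star}\ \to\
\frac{r(1-p_*)+(1-r)\kappa p_*}{r\,P(|\xi|\le\sqrt\beta)}\ >\ 1 .
\end{equation}
If $\beta>\beta_\gamma$, then $\liminf\Risk_n/\Risk^\star$ is also at least this limit.
\end{thm}

The proof is in Appendix~\ref{A:risk}. In the middle regime the limiting marginal false discovery rate is $\kappa/(1+\kappa)$, whatever the law of $\xi$, while the oracle's is zero. To see that \eqref{eq:ratio} rules out ABOS, take $1-\pi_0=1/n$ and $\tau=\log^2n$, and choose $k\in[n_1,n)$ with at least average risk. The problems with $k$ cases again satisfy \eqref{eq:model} and \eqref{eq:tuning}, with the same $\beta$.

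The constants have the following informal explanation. A null case multiplies the fitted density at $u$ by a factor whose mean is near one but whose logarithm has negative mean. This loss grows with $|u|$, and a signal can recover only $O(\log n)$ of it. The point $a_*\ell$ is where the accumulated loss is comparable to the number of signals. In the first line of \eqref{eq:a} most of the loss is recent. In the second it was incurred early, when the weights were large.

The surviving mass then grows until null cases remove it as fast as signals add it, or until the data run out. These are the two entries in the maximum defining $b(a)$. When $\beta<\beta_\gamma$, the rate of removal is proportional to the probability of a false discovery. The balance therefore ties false discoveries to true ones, and this forces the threshold to be the oracle's.

The comparison of logarithmic growth rates is modeled on invasion arguments in population dynamics \citep{ce}. The Gaussian exponent calculation behind it is the one used for sparse detection boundaries \citep{dj,cw}.

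\section{Example}
\label{S:ex}

Take the defaults $\gamma=0.67$ and $r=0.1$. The formula for $a_*$ changes at $\beta=0.752$. The second critical value is $\beta_\gamma=4\gamma^2/(4\gamma^2+1-\gamma)=0.845$, and $b_*=\beta+\gamma-1$ from $\beta=0.909$ on. Table~\ref{tab} evaluates the limits in Theorems~\ref{thm:fit} and \ref{thm:risk}. The entries come from the formulas, and we make no claim about the speed of convergence.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc|c|cc|c}
\hline
$\beta$&$a_*$&$b_*$&$t_*$&$\sqrt\beta$&$\kappa$&Power&Oracle power&Risk ratio\\
\hline
0.70&0.663&0.670&0.837&0.837&0.0116&0.403&0.403&1.07\\
0.80&0.522&0.661&0.894&0.894&0.0033&0.371&0.371&1.02\\
0.90&0.369&0.586&0.979&0.949&0&0.328&0.343&1.02\\
0.95&0.261&0.620&1.319&0.975&0&0.187&0.330&1.21\\
0.99&0.117&0.660&2.888&0.995&0&0.004&0.320&1.46\\
\hline
\end{tabular}
\caption{Limits for PRtest with $\gamma=0.67$, $r=0.1$ and $\xi\sim{\sf N}(0,1)$.}
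\label{tab}
\end{table}

At $\beta=0.8$ the risk is within 2\% of the oracle's, although the discoveries are all assigned an effect of only 58\% of the threshold. A comparison of testing risks alone would hardly reveal that the fit has failed. The simulations of \citet{mt12} have $n=1000$ and $\eps\ge0.01=n^{-2/3}$, so they correspond to the range of Theorem~\ref{thm:opt}. The adaptive exponent $1-(\log n)^{-1/2}$ is $0.67$ at $n=10^4$ and $0.73$ at $n=10^6$, a small change from current practice.

\section{Discussion}

Under sparsity, the weight exponent determines the rarest component that PR can represent correctly. Past that point PRtest remains nearly optimal for a while, because of a balance of mass rather than because it estimates the two-groups model well. Its fitted effect sizes and non-null proportion should then not be interpreted.

We have not treated an empirical null, a data-dependent choice of $(\pi_0,\tau)$, or an initial guess with $\pi_0$ bounded away from one. The risks at $\beta=\gamma$ and $\beta=\beta_\gamma$ are not determined. Finally, Theorem~\ref{thm:fit}(c) and the exact limit \eqref{eq:ratio} are proved for typical and averaged sample sizes, respectively. Whether they hold at every sample size is left open.

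\appendix

\section{Preliminaries}

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or on the step. Fix $\gamma_0>2/3$ with $\gamma\ge\gamma_0$. Let $W_k=\sum_{i\le k}w_i\le Ck^{1-\gamma_0}$, and let $\F_k$ be generated by the first $k$ pairs $(\theta_i,Z_i)$.

The probability that some $|\theta_i|$ exceeds $\tau$ is smaller than every power of $1/n$. We may therefore replace the law of $\omega\xi$ by its conditional law $G$ on $[-\tau,\tau]$. Let $\Psi^\star$ be the resulting law of $\theta_i$, and redefine $g$ and $f$ accordingly. Under $g$, the variable $Z/\ell$ has a uniformly bounded density and converges in law to $\xi$. With $D$ denoting Kullback--Leibler divergence, $D(G\|\psi_0)=O(\log n)$, because $G$ has a bounded density.

We write $E_0,P_0$ and $E_g,P_g$ for integration in $z$ against $\phi$ and $g$, with the fit held fixed. Let $M_i$ be the absolutely continuous part of $\Psi_i$, of mass $m_i=1-\pi_i$, and let $L_u(z)=e^{uz-u^2/2}$. For a deterministic set $X$ put
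\[ S_i^X=\int_XL_u\,M_i(du),\qquad R_i=f_i/\phi=\pi_i+S_i,\qquad q_i^X=S_i^X/R_i,\qquad H_i^X=E_0(S_i^XS_i/R_i), \]
where an omitted superscript means $X=[-\tau,\tau]$. The recursion gives
\[ M_i(X)-M_{i-1}(X)=w_i\{q_{i-1}^X(Z_i)-M_{i-1}(X)\}. \]
By Jensen's inequality $E_0q_i\le m_i$. So $m_i$ has nonpositive drift at a null step, and for $i\ge1$
\begin{equation}\label{eq:mean}
E(m_i\mid\F_{i-1})\le m_{i-1}+\eps w_i,\qquad Em_i\le C\eps W_i .
\end{equation}
Since $1/R=1-(S-m)/R$, we have $E_0q^X=M(X)-H^X+mE_0q^X$. Together with $H^X\le m$, this gives the balance equation
\begin{equation}\label{eq:drift}
w_i^{-1}E\{M_i(X)-M_{i-1}(X)\mid\F_{i-1}\}=\eps E_gq_{i-1}^X-H_{i-1}^X+O(m_{i-1}^2+\eps m_{i-1}).
\end{equation}

\begin{lem}\label{lem:second}
If $k=k_n\le n$ and $\eps W_k^2\to0$, then $\max_{i\le k}Em_i^2=O(\eps)$. If also $k\to\infty$, then $Em_k^2=o(\eps)$.
\end{lem}

\begin{proof}
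From $(q-m)^2\le q+m$ and \eqref{eq:mean},
\[ Em_i^2-Em_{i-1}^2\le2\eps w_iEm_{i-1}+w_i^2(2Em_{i-1}+\eps)\le C\eps^2w_iW_i+C\eps\,i^{1-3\gamma_0}. \]
As $\sum i^{1-3\gamma_0}<\infty$, the first claim follows. For the second it suffices to show that $Em_N^2\le\eps w_N+o(\eps)$ for each fixed $N$, and then let $N\to\infty$.

Given that the first $N$ cases are null, $Em_N^2\le m_0=o(\eps)$. Two or more signals among them have probability $O(\eps^2)$. Condition on case $j$ being the only signal, and put $A=(\log n)^{1/4}$. With probability tending to one, $|Z_j|\le(\log n)^{2/3}$ and $|Z_i|\le A/4$ for the other $i\le N$. During these steps $R_i\ge\pi_i$ is bounded away from zero. Each step thus multiplies $M([-A,A])$ by at most $n^{o(1)}$, and this mass stays below $n^{-1+o(1)}$. For $|u|>A$ and $i\ne j$ we have $L_u(Z_i)\le e^{-A^2/4}$. Hence $q_{i-1}(Z_i)\to0$ for $i\ne j$, and
\[ m_N\le c_j+o_P(1),\qquad c_j=w_j\prod_{j<i\le N}(1-w_i). \]
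Finally $\sum_jc_j\le1$, and $c_j\le w_N$ because $w_j(1-w_{j+1})\le w_{j+1}$. So $\sum_jc_j^2\le w_N$.
\end{proof}

Next we dispose of the double use of the data. With $\lambda=(1-r)/r$, the rejection region is $\mathcal D_k=\{S_k>\lambda\pi_k\}$. It is the complement of an interval, since $S_k$ is convex. Put $e_{1,k}=P_0(\mathcal D_k)$ and $e_{2,k}=P_g(\mathcal D_k^c)$. Apply Bernstein's inequality to the $O(n^2)$ such regions with endpoints at the $j/n$ quantiles of $\phi$, and bracket the others between them. With probability at least $1-n^{-2}$,
\[ |\FP_k/k-(1-\eps)e_{1,k}|\le C\{(e_{1,k}\log n/k)^{1/2}+\log n/k\}. \]
The analogous bound compares $\FN_k/k$ with $\eps e_{2,k}$. For $k\ge n_1$ we have $\log n/k=o(\eps)$. Hence, for such $k$ and for $k=I$,
\begin{equation}\label{eq:insample}
E(\FP_k/k)=\{1+o(1)\}Ee_{1,k}+o(\eps),\qquad E(\FN_k/k)=\eps Ee_{2,k}+o(\eps).
\end{equation}

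\section{Proof of Theorem~\ref{thm:opt}}
\label{A:opt}

Let $\bar\phi(z)=\sup_{|u|\le\tau}\phi(z-u)$, so that $\int\bar\phi\le\tau$. For a probability measure $Q$ on $[-\tau,\tau]$, let $f_Q$ be the corresponding mixture.

\begin{lem}\label{lem:step}
Let $D(Q\|\Psi_{i-1})<\infty$, $\rho\ge w_i$ and $\chi=f_Q/(f_Q+\rho\bar\phi)$. With all functions evaluated at $Z_i$,
\[ D(Q\|\Psi_i)-D(Q\|\Psi_{i-1})\le w_i\chi\log(f_{i-1}/f_Q)+Cw_i(1-\chi)+Cw_i^2 . \]
\end{lem}

\begin{proof}
Write $w=w_i$ and $x_u=\phi(Z_i-u)/f_{i-1}$. The left side is $-\int\log(1-w+wx_u)\,dQ$. For $0<p<1$, concavity and $\log v\le v-1$ give
\[ \log(1-w+wx)\ge p\log\frac{wx}p-(1-p)\log\frac{1-p}{1-w}\ge p\log\frac{wx}p-(w-p)-\frac{(w-p)^2}{1-w}. \]
Take $p_u=w\phi(Z_i-u)/(f_Q+\rho\bar\phi)$ and integrate. We have $\int p_u\,dQ=w\chi$ and $wx_u/p_u\ge f_Q/f_{i-1}$. Also $p_u\le1-\chi$, so $\int(w-p_u)^2dQ\le w^2+w(1-\chi)$.
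\end{proof}

\emph{Step 1: a crude bound.} Let $D_k=D(\Psi^\star\|\Psi_k)$. Since $M_k\ge e^{-CW_k}M_0$,
\begin{equation}\label{eq:crude}
D_k\le-\log\pi_k+C\eps(\log n+W_k).
\end{equation}
The ratio $\pi_{i-1}/\pi_i$ equals $R_{i-1}/\{(1-w_i)R_{i-1}+w_i\}$ at $Z_i$. By concavity its mean at a null step is at most one, and it never exceeds $1/(1-w_i)$. Thus $E(-\log\pi_k)\le C\eps W_k$, and $ED_k\le C\eps(\log n+W_k)$.

\medskip
\emph{Step 2: the atom.} We show that
\begin{equation}\label{eq:atom}
P(m_n>\delta)=o(\eps)\quad\text{for every }\delta>0 .
\end{equation}
Let $j=\lceil1/\eps\rceil$, so that $\eps W_j^2\to0$. By Lemma~\ref{lem:second} and \eqref{eq:crude}, $P(D_j>\delta)=o(\eps)$. For $i>j$ apply Lemma~\ref{lem:step} with $Q=\Psi^\star$ and $\rho=w_i$. Then $\int(1-\chi)f\le w_i\tau$. With $s=\log^2n$ we have $2sw_i\le1$, so
\[ \int(f_{i-1}/f)^{2sw_i\chi}f\le1+2sw_i\int\chi(f_{i-1}-f)\le1+2sw_i^2\tau . \]
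Likewise $\int e^{2Csw_i(1-\chi)}f\le1+O(sw_i^2\tau)$. The Cauchy--Schwarz inequality gives
\[ E\{e^{s(D_i-D_{i-1})}\mid\F_{i-1}\}\le\exp(Cs\tau w_i^2). \]
Since $s\tau\sum_{i>j}w_i^2\to0$, we get $P(D_n-D_j>\delta)\le2e^{-s\delta}=o(\eps)$. Now \eqref{eq:atom} follows from Pinsker's inequality, $2(m_n-\eps)^2\le D_n$.

\medskip
\emph{Step 3: the mixture density.} Choose $v<1$ with $v\liminf\gamma>\beta$, and put $n_0=\lceil n^v\rceil$ and $\rho=w_{n_0}$. Then $\rho\le\eps n^{-2c}$ for some $c>0$. Also $W_{n_0}+\log n=o(W_n)$. For the adaptive exponent this holds because $W_n\asymp\sqrt{\log n}\,e^{\sqrt{\log n}}$ and $W_{n_0}\asymp\sqrt{\log n}\,e^{v\sqrt{\log n}}$. Put
\[ \tilde f_Q=f_Q+\rho\bar\phi,\qquad \K(Q)=\int\{f\log(f/\tilde f_Q)-f+\tilde f_Q\}. \]
The integrand is at least $(f^{1/2}-\tilde f_Q^{1/2})^2$, and $\K(\Psi^\star)\le\rho\tau$. By concavity, $\chi\log(f_{i-1}/f_Q)\le\log(\tilde f_{\Psi_{i-1}}/\tilde f_Q)$. Splitting according to whether $f\le n^c\tilde f_Q$ gives
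\[ \int(1-\chi)f\le n^c\rho\tau+\K(Q)/(c\log n-1). \]
So for $i\ge n_0$ and $\F_{i-1}$-measurable $Q$, Lemma~\ref{lem:step} yields
\begin{equation}\label{eq:md}
E\{D(Q\|\Psi_i)-D(Q\|\Psi_{i-1})\mid\F_{i-1}\}\le w_i\{(1+\zeta)\K(Q)-\K(\Psi_{i-1})+\Delta\},
\end{equation}
where $\zeta=C/\log n$ and $\Delta=C\eps\tau n^{-c}$.

Run the recursion for one more step on an independent observation. Put $K_i=E\K(\Psi_{i-1})$, $T_j=\sum_{i=j}^{n+1}w_i$ and $A_j=T_j^{-1}\sum_{i=j}^{n+1}w_iK_i$. Summing \eqref{eq:md} with $Q=\Psi^\star$ and using Step~1 gives $A_{n_0}=o(\eps)$. Summing it from $j$ with $Q=\Psi_{j-1}$ gives $A_j\le(1+\zeta)K_j+\Delta$, hence $K_j\ge(1-\zeta)A_j-\Delta$. Since $T_{j+1}A_{j+1}=T_jA_j-w_jK_j$,
\[ A_{j+1}+\Delta/\zeta\le(A_j+\Delta/\zeta)(1+\zeta w_j/T_{j+1}). \]
Moreover $\sum_jw_j/T_{j+1}\le2\{1+\log(T_{n_0}/w_{n+1})\}=O(\log n)$, so the product of these factors is bounded. Therefore $E\K(\Psi_n)=A_{n+1}=o(\eps)$. As $\rho\tau=o(\eps)$, the quantity $d^2=\int(\sqrt{f_n}-\sqrt f)^2$ has mean $o(\eps)$.

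\medskip
\emph{Step 4: the two errors.} On $\mathcal A=\mathcal D_n^c\cap\{|z|>(\sqrt\beta+\delta)\ell\}$ we have $f_n\le\phi/r$. So
\[ \eps P_g(\mathcal A)\le\int_{\mathcal A}f\le2\int_{\mathcal A}f_n+2d^2\le o(\eps)+2d^2, \]
and $\limsup Ee_{2,n}\le P(|\xi|\le\sqrt\beta)$.

Let $c_r=(r^{-1/4}-1)^2/4$ and $\mathcal B=\{\eps g>c_r\phi\}$. This set lies in $|z|>(\sqrt\beta-\delta)\ell$, so
\[ P_0(\mathcal B)\le c_r^{-1}\eps\,P_g\bigl(\bigl||Z|/\ell-\sqrt\beta\bigr|\le\delta\bigr)+o(\eps). \]
Letting $\delta\downarrow0$ gives $P_0(\mathcal B)=o(\eps)$. If $\pi_n\ge\sqrt r$, then $f_n\ge r^{-1/2}\phi$ on $\mathcal D_n$, whence $(\sqrt{f_n}-\sqrt f)^2\ge c_r\phi$ on $\mathcal D_n\setminus\mathcal B$. With \eqref{eq:atom} this gives $Ee_{1,n}=o(\eps)$. The risk statement follows from \eqref{eq:oracle}, \eqref{eq:insample} and $\Risk_n\ge\Risk^\star$.

For an average over orderings, the bounds $Ed^2=o(\eps)$ and $E(m_n-\delta)_+=o(\eps)$ persist by convexity. Step~4 and \eqref{eq:insample} then apply unchanged. \qed

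\section{Proof of Theorem~\ref{thm:fit}}
\label{A:fit}

Here $\eps W_n=n^{-(\beta+\gamma-1)+o(1)}$, $W_n\asymp nw_n$ and $\eps W_n^2\to0$. By Lemma~\ref{lem:second}, $Em_i^2$ is $O(\eps)$ uniformly in $i\le n$, and $o(\eps)$ uniformly in $n_1\le i\le n$. Summing \eqref{eq:drift} with weights $w_i$ gives
\begin{equation}\label{eq:Hsum}
\sum_{i\le n}w_iEH_{i-1}\le C\eps W_n .
\end{equation}
It suffices to consider small $\delta$. We assume $\delta<a_*$ and $a_*+\delta<\sqrt\beta$. Arguments given for positive $u$ and $x$ apply to negative ones after reflection.

\medskip
\emph{Step 1: exponents.} Let $\eta(v)=v^2/(1+v)$ and $h_u(y)=E_0\eta(yL_u)$. The function $\eta$ is convex and increasing, and $\frac12\min(v,v^2)\le\eta(v)\le\min(v,v^2)$. So $h_u$ is convex and increasing in $y$. It is nondecreasing in $|u|$, because under $P_0$ the variable $L_u$ has the law of the exponential Brownian martingale at time $u^2$. Note also that $H^X\ge E_0\eta(S^X)$.

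At $z=x\ell$ we have $\phi(z)\asymp n^{-x^2}$ and $n^{-b}L_{a\ell}(z)=n^{-s}$, where $s=b+a^2-2ax$. Laplace's method gives $h_{a\ell}(n^{-b})=n^{-J(a,b)+o(1)}$, with
\[
J(a,b)=\min_x\{x^2+\max(s,2s)\}=
\begin{cases}b,&b\le a^2,\\ (b+a^2)^2/(4a^2),&a^2<b<3a^2,\\ 2b-2a^2,&b\ge3a^2 .\end{cases}
\]
By monotonicity and the continuity of $J$, this is uniform over bounded $a,b\ge0$. The function $J$ is convex in $b$ with slope in $[1,2]$, and $J(a,b_0(a))=\beta$ for $a<\sqrt\beta$. Summing over dyadic blocks,
\begin{equation}\label{eq:debt}
\sum_{i\le n}h_{a\ell}(w_i)=n^{\Lambda(a)+o(1)},\qquad \Lambda(a)=\max_{0\le v\le1}\{v-J(a,\gamma v)\}.
\end{equation}
The expression in braces is concave in $v$ and stationary at $v=a^2(2-\gamma)/\gamma^2$. Therefore
\[
\Lambda(a)=\begin{cases}(1-\gamma)a^2/\gamma^2,&a^2\le\gamma^2/(2-\gamma),\\
1-(\gamma+a^2)^2/(4a^2),&\gamma^2/(2-\gamma)\le a^2\le\gamma,\\
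1-\gamma,&a^2\ge\gamma .\end{cases}
\]
It follows that $\Lambda(a)-(1-\beta)$ has the sign of $a-a_*$. In particular $J(a_*,\gamma)\ge1-\Lambda(a_*)=\beta$, so $b_*\le\gamma$.

\medskip
\emph{Step 2: part (a).} Let $a=a_*+\delta$ and $X=\{a\ell\le|u|\le\tau\}$. Let $\nu$ be the first $i$ with $m_i>1/2$. By \eqref{eq:mean} and the maximal inequality, $P(\nu\le n)\to0$. Define
\[ Y_k(u)=\prod_{i\le k:\ \theta_i=0}\{1-w_i+w_iL_u(Z_i)/R_{i-1}(Z_i)\}^{1/2}. \]
If $m\le1/2$, then $1/R\le1+2m$. For $v\ge-1$ we have $\sqrt{1+v}\le1+v/2-c\min(|v|,v^2)$. For $v=w(L_u-1)$, separating $L_u\ge2$ from $L_u<2$ shows that $\min(|v|,v^2)\ge\eta(wL_u)/4-w^2$. Hence, for $u\in X$ and $m\le1/2$,
\[ E_0(1-w+wL_u/R)^{1/2}\le1-c\,h_{a\ell}(w)+Cw^2+Cwm . \]
After halving $c$ to allow for the signal steps, the process
\[ \exp\Bigl[\sum_{i\le k}\{c\,h_{a\ell}(w_i)-Cw_i^2-Cw_im_{i-1}\}\Bigr]\int_XY_k(u)\,du, \]
stopped at $\nu$, is a nonnegative supermartingale. It starts below $2\tau$, so it stays below $n$ with probability tending to one.

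We have $\sum w_i^2=O(1)$ and $E\sum w_im_{i-1}\le C\eps W_n^2\to0$. The terms in \eqref{eq:debt} decrease, so for $k\ge n_1$ the first $k$ of them sum to $n^{\Lambda(a)+o(1)}$. With probability tending to one, $|\partial_u\log Y_k|\le\sum_i(|Z_i|+\tau)\le n^2$, and then $\sup_XY_k\le Cn^2\int_XY_k$. Since $\Lambda(a)>1-\beta$, there is $c'>0$ such that, with probability tending to one,
\[ \sup_XY_k^2\le\exp(-n^{1+c'}\eps)\quad\text{for all }n_1\le k\le n . \]
Before $\nu$, a signal multiplies the density by at most $2e^{Z_i^2/2}$. The product of these factors is $\exp\{O_P(n\eps\log n)\}$. This proves (a). In particular, for fixed $x$ the set $X$ contributes less than any power of $1/n$ to $S_k(x\ell)$, with probability tending to one.

\medskip
\emph{Step 3: upper bound and part (b).} Consider a cell $X=[a\ell,a\ell+1/\ell]$ with $0\le a\le a_*+\delta$. For $u\in X$ and $z\ge0$ we have $L_u(z)\ge cL_{a\ell}(z)$. The half-line $z\ge0$ carries at least half of the integral defining $h_{a\ell}$. So $H^X\ge c\,h_{a\ell}(M(X))$. By \eqref{eq:drift} and Jensen's inequality, $y_i=EM_i(X)$ satisfies
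\[ y_i\le y_{i-1}+w_i\{C\eps-c\,h_{a\ell}(y_{i-1})\}. \]
For any small $\delta'>0$, the sequence decreases whenever it exceeds $n^{-b_0(a)+\delta'}$. It starts below $1/n$ and never rises by more than $C\eps$ in one step. Since $b_0(a)\le\beta$, this and \eqref{eq:mean} give
\begin{equation}\label{eq:cell}
EM_k(X)\le n^{-b(a)+o(1)},\quad\text{uniformly in $a$ and $k\le n$.}
\end{equation}

Let $\sigma_k(x)=\log S_k(x\ell)/\log n$, a convex function of $x$. The derivative of $a^2+b_0(a)$ is $\min(4a,2\sqrt\beta)$. Hence $2ax-a^2-b(a)$ is nondecreasing in $a\in[0,\sqrt\beta)$ when $x\ge t_*\ge\sqrt\beta$. Sum \eqref{eq:cell} over the $O(\log n)$ cells, with weights $\sup_XL_u(x\ell)\le Cn^{2ax-a^2}$. Negative $u$ contribute at most one, and larger $u$ are covered by (a). Markov's inequality, followed by $\delta\downarrow0$, gives
\begin{equation}\label{eq:upper}
\sigma_k(x)\le2a_*(x-t_*)+o_P(1),\qquad x\ge t_*,
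\end{equation}
along every sequence $k\in[n_1,n]$. Also $S_k(0)\le m_k$, so $\sigma_k(0)\le-(\beta+\gamma-1)+o_P(1)$. Convexity between $0$ and $t_*$ shows that $\sup_{0\le z\le x\ell}S_k(z)\to0$ in probability for $x<t_*$. Since $\pi_k\to1$ in probability, (b) follows.

\medskip
\emph{Step 4: a growth inequality.} The lower bound rests on the fact that an effect size which is present in the fit cannot keep growing at a positive rate.

\begin{lem}\label{lem:invade}
Let $a>0$, $h=h_{a\ell}$, $0\le j<n$ and $w_n\le y\le1$. Let $Q$ be an $\F_j$-measurable probability measure on $[0,a\ell]$. Suppose that $\int\log(dQ/dM_j)\,dQ\le C_0\log n$ on an event $\mathcal E\in\F_j$. Then, with $C$ depending on $C_0$,
\begin{multline*}
\frac1n\sum_{i=j}^{n-1}E\Bigl[1_{\mathcal E}\int E_g\log(1+yL_u/R_i)\,Q(du)\Bigr]\\
\le C\Bigl[\frac y{\eps W_n}\Bigl\{\log n+\sum_{j<i\le n}h(w_i)\Bigr\}+\frac{h(y)}\eps+\sqrt{\frac{h(y)}\eps}\Bigr].
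\end{multline*}
\end{lem}

\begin{proof}
As $M_n$ has mass at most one, $\int\log(dQ/dM_n)\,dQ\ge0$. Thus on $\mathcal E$
\begin{equation}\label{eq:budget}
\sum_{j<i\le n}\int\log\{1-w_i+w_iL_u(Z_i)/R_{i-1}(Z_i)\}\,Q(du)\le C_0\log n .
\end{equation}
At a signal step, use
\[ \log(1-w_i+w_ix)\ge\log(1-w_i)+\log(1+w_nx)\ge-Cw_i+(w_n/y)\log(1+yx). \]
At a null step, put $v=w_i\{L_u/(1+S_{i-1})-1\}\ge-w_1$. The logarithm in \eqref{eq:budget} is at least $\log(1+v)\ge v-C\min(|v|,v^2)$, and $|v|\le\max(w_i,w_iL_u)$. Its mean is therefore at least
\[ -w_iE_0\{L_uS_{i-1}/(1+S_{i-1})\}-Ch(w_i)-Cw_i^2 . \]
Splitting at $yL_u=1$, and applying the Cauchy--Schwarz inequality where $yL_u\le1$, gives
\[ yE_0\{L_uS/(1+S)\}\le2h(y)+\{2h(y)H\}^{1/2}. \]
By \eqref{eq:Hsum}, $\sum w_iEH_{i-1}^{1/2}\le CW_n\sqrt\eps$. Now take expectations in \eqref{eq:budget} on $\mathcal E$, use $\eps W_n+\sum w_i^2=O(1)$, and multiply by $y/(\eps nw_n)$.
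\end{proof}

We use the lemma as follows. Suppose that $y=n^{-b+o(1)}$, that $Q$ is carried by $[a'\ell,a\ell]$, and that the right side of the lemma tends to zero. Then for $x>a$ and $0<s<2a'x-a'^2-b$,
\begin{equation}\label{eq:use}
P\{\mathcal E,\ I\ge j,\ R_I(x\ell)\le n^s\}\to0 .
\end{equation}
Indeed, $R_I$ is convex and $R_I(0)\le1$, so on this event $R_I\le n^s$ on $[0,x\ell]$. For some fixed $x'<x$, we have $yL_u\ge n^s$ on $[x'\ell,x\ell]$ for all $u\in[a'\ell,a\ell]$. The $g$-probability of $[x'\ell,x\ell]$ is bounded away from zero. Hence so is the integral on the left side of the lemma, on the event in \eqref{eq:use}.

\medskip
\emph{Step 5: part (c).} First take $j=0$, $y=w_n$, and $Q$ uniform on $[a'\ell,a\ell]$, where $0<a'<a<a_*$. By \eqref{eq:debt}, $\sum h(w_i)=o(n\eps)$, and hence $h(w_n)=o(\eps)$. So \eqref{eq:use} applies. Letting $a'\uparrow a_*$,
\begin{equation}\label{eq:first}
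\sigma_I(x)\ge2a_*x-a_*^2-\gamma-o_P(1)\quad\text{for }x>(\gamma+a_*^2)/(2a_*).
\end{equation}
If $b_*=\gamma$, this matches \eqref{eq:upper}.

Suppose that $b_*<\gamma$. Choose $b\in(b_*,\gamma)$, and then $\delta$ so small that $J(a_*+\delta,b)>\beta$. Let $B_+=[(a_*-\delta)\ell,(a_*+\delta)\ell]$. At $x=2/\delta$, \eqref{eq:first} gives $S_I(x\ell)\ge n^{2a_*x-2}$ with probability tending to one. Effects below $B_+$ contribute at most $n^{2a_*x-4}$, and those above it are negligible by (a). As $L_u(x\ell)\le n^{x^2}$, we get $P\{M_I(B_+)\ge n^{-4/\delta^2}\}\to1$.

So for any small $c_1>0$ there is a deterministic $j\in[c_1n,2c_1n]$ for which $\mathcal E=\{M_j(B_+)\ge n^{-4/\delta^2}\}$ has probability tending to one. Apply Lemma~\ref{lem:invade} again, with $y=n^{-b}$ and with $Q$ the normalized restriction of $M_j$ to $B_+$. We have $h(y)=o(\eps)$ and $y\log n=o(\eps W_n)$. For $i>j$ we have $w_i\le y$, so $h(w_i)\le w_ih(y)/y$ by convexity. The right side of the lemma thus tends to zero, and \eqref{eq:use} applies. Let $c_1,\delta\downarrow0$ and $b\downarrow b_*$. In both cases we conclude that
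\[ \sigma_I(x)\to2a_*(x-t_*)\quad\text{in probability, for }x>t_* . \]

This is the first claim of (c). For the second, take $t_*<x'<x$. The effects below $B_+$ contribute to $S_I(x\ell)$ at most
\[ S_I(x'\ell)\,n^{2(a_*-\delta)(x-x')}=S_I(x\ell)\,n^{-2\delta(x-x')+o_P(1)}. \]
The atom and the effects above $B_+$ are also negligible. \qed

\section{Proof of Theorem~\ref{thm:risk}}
\label{A:risk}

Let $B_-=-B_+$ and $B=B_+\cup B_-$. Theorem~\ref{thm:fit} and dominated convergence give
\begin{equation}\label{eq:inflow}
Ee_{2,I}\to1-p_*,\qquad EE_gq_I\to p_*,\qquad EE_gq_I^{B^c}\to0 .
\end{equation}
Part (b) of that theorem also gives $\liminf Ee_{2,n}\ge1-p_*$, which with \eqref{eq:insample} proves the last assertion. By \eqref{eq:oracle} and \eqref{eq:insample}, it remains to show that $Ee_{1,I}=\kappa p_*\eps+o(\eps)$.

We use two elementary facts. First, for $y_i\ge0$, summation by parts gives
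\begin{equation}\label{eq:abel}
\Bigl|\frac1{n-n_1}\sum_{n_1<i\le n}\frac{y_i-y_{i-1}}{w_i}\Bigr|\le\frac{C\max_iy_i}{W_n}.
\end{equation}
Second, if $0\le x_i\le1$ and $Ex_I\to0$, then $\sum_{i\le n}w_iEx_{i-1}=o(W_n)$. To see this, split the sum at a small multiple of $n$.

\medskip
\emph{Step 1: effects outside $B$.} By \eqref{eq:drift} and \eqref{eq:abel},
\begin{equation}\label{eq:balance}
|EH_I^X-\eps EE_gq_I^X|\le C\max_iEM_i(X)/W_n+o(\eps).
\end{equation}
In particular $EH_I=O(\eps)$. For $i\le n_1$ we have $Em_i=o(\eps W_n)$ by \eqref{eq:mean}. Sum \eqref{eq:drift} from $n_1$ with weights $w_i$ and $X=B^c$, and drop the term $-H^X$. By \eqref{eq:inflow} and the second fact, $\max_iEM_i(B^c)=o(\eps W_n)$. Then \eqref{eq:balance} gives $EH_I^{B^c}=o(\eps)$.

\medskip
\emph{Step 2: large excursions.} Let $\mu_i=M_i(B)$ and $y=n^{-b_*+2\delta}$. The function $b(\cdot)$ is 1-Lipschitz, so \eqref{eq:cell} gives $E\mu_I/y\to0$. Also $w_{n_1}/y\to0$, because $b_*\le\gamma$. Let $U(\mu)=\mu-y\log(1+\mu/y)$. Then $0\le U(\mu)\le\mu$, $U'(\mu)=\mu/(\mu+y)$ and $U''\le1/y$.

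Separating $m\le1/2$ from $m>1/2$ gives $E_0q^2\le2H+4m^2$. Thus $E(\mu_i-\mu_{i-1})^2\le Cw_i^2(\eps+EH_{i-1})$. By Taylor's formula and \eqref{eq:drift}, uniformly in $i>n_1$,
\[ w_i^{-1}E\{U(\mu_i)-U(\mu_{i-1})\}\le E\{U'(\mu_{i-1})(\eps-H_{i-1}^B)\}+o(1)(\eps+EH_{i-1}). \]
Sum with weights $w_i$, using $EU'(\mu_I)\to0$ and \eqref{eq:Hsum}, to get $\max_iEU(\mu_i)=o(\eps W_n)$. Then average and use \eqref{eq:abel} to get $E\{U'(\mu_I)H_I^B\}=o(\eps)$. With Step~1,
\begin{equation}\label{eq:ui}
E(H_I;\ \mu_I>y)=o(\eps).
\end{equation}

If $\beta<\beta_\gamma$, then $b_*>\beta+\gamma-1$, so $y\log(1+1/y)=o(\eps W_n)$ for small $\delta$. The bounds on $EU(\mu_i)$ and $EM_i(B^c)$ then give $\max_iEm_i=o(\eps W_n)$. Hence \eqref{eq:balance} yields the exact balance
\begin{equation}\label{eq:exact}
EH_I=p_*\eps+o(\eps)\qquad(\beta<\beta_\gamma).
\end{equation}

\medskip
\emph{Step 3: reduction to one tail.} Let $\delta\to0$ so slowly that \eqref{eq:ui} still holds and $E(H_I^{B^c}+m_I^2)=o(\delta^2\eps)$. Drop the index $I$, and let $\mathcal G=\{\mu\le y,\ m\le\delta\}$. We have $P(m>\delta)=o(\eps)$, and $e_1\le H/\eta(\lambda/2)$ when $m\le\delta$. Thus $E(e_1+H;\ \mathcal G^c)=o(\eps)$.

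Put $S_\pm=S^{B_\pm}$. Since $\eta$ is superadditive,
\[ \sum_\pm\eta(S_\pm)\le\frac{S^2}R\le\frac1\pi\Bigl\{\sum_\pm\eta(S_\pm)+2S_+S_-\Bigr\}+\frac{2S^{B^c}S}R . \]
Also $E_0S_+S_-\le m^2$, because $E_0L_uL_v=e^{uv}$. So on $\mathcal G$
\begin{equation}\label{eq:Hsplit}
H=\{1+o(1)\}\sum_\pm E_0\eta(S_\pm)+O(H^{B^c}+m^2).
\end{equation}
At every $z$, one of $S_\pm(z)$ is at most $m$. Hence, on $\mathcal G$,
\begin{equation}\label{eq:esplit}
\sum_\pm P_0(S_\pm>\lambda)\le e_1\le\sum_\pm P_0\{S_\pm>\lambda(1-\delta)-2\delta\}+H^{B^c}/\eta(\delta).
\end{equation}

\medskip
\emph{Step 4: the constant.} All error terms in this step are deterministic and uniform on $\mathcal G$. The function $S_+$ increases from $0$ to $\infty$, and $(\log S_+)'=\{a_*+o(1)\}\ell$ everywhere. Let $z(v)$ solve $S_+(z)=v$, and put $N(v)=P_0(S_+>v)=\bar\Phi(z(v))$, where $\bar\Phi$ is the normal tail. Since $\mu\le n^{-b_*+o(1)}$, we have $z(1)\ge\{t_*-o(1)\}\ell$. Also $z(v)=z(1)+O(1/\ell)$ for $v$ in compact subsets of $(0,\infty)$.

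If $\beta>\beta_\gamma$, then $t_*>\sqrt\beta$, so $N(\lambda/2)=o(\eps)$. The same holds for $S_-$, and \eqref{eq:esplit} gives $Ee_1=o(\eps)$, as required.

Let $\beta<\beta_\gamma$, so that $t_*=\sqrt\beta$ and $1<\alpha<2$. Define $z^\sharp\sim\sqrt\beta\,\ell$ by $\bar\Phi(z^\sharp)=\eps/\log n$. Suppose first that $z(1)\le z^\sharp$. We have
\[ -\frac{d\log N(v)}{d\log v}=\frac{(\phi/\bar\Phi)(z(v))}{(\log S_+)'(z(v))}, \]
and the hazard rate $\phi/\bar\Phi$ is increasing and asymptotic to $z$. This ratio therefore tends to $\alpha$ uniformly on compact sets. It is at most $\alpha+o(1)$ for all $v\le1$, and at least $\alpha-o(1)$ for all $v\ge1$. So $N(v)/N(1)\to v^{-\alpha}$ uniformly on compact sets. Since $\eta'(v)\le\min(2v,1)$ and $1<\alpha<2$, dominated convergence gives
\[ \frac{E_0\eta(S_+)}{N(1)}=\int_0^\infty\eta'(v)\frac{N(v)}{N(1)}\,dv\ \to\ \alpha\int_0^\infty\frac{v^{1-\alpha}}{1+v}\,dv=\alpha\,\Gamma(\alpha-1)\Gamma(2-\alpha). \]
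If instead $z(1)>z^\sharp$, multiply $S_+$ by the constant, larger than one, that moves $z(1)$ to $z^\sharp$. The same calculation and monotonicity show that $N(\lambda/2)$ and $E_0\eta(S_+)$ are $O(\eps/\log n)$. In either case,
\[ P_0\{S_+>\lambda+o(1)\}=\{\kappa+o(1)\}E_0\eta(S_+)+o(\eps), \]
and likewise for $S_-$. By \eqref{eq:Hsplit} and \eqref{eq:esplit}, $Ee_{1,I}=\kappa EH_I+o(\eps)$. Now \eqref{eq:exact} completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem[Bogdan et~al.(2011)]{bcfg} Bogdan, M., Chakrabarti, A., Frommlet, F., and Ghosh, J.~K. (2011), ``Asymptotic Bayes-optimality under sparsity of some multiple testing procedures,'' \emph{Ann. Statist.}, 39, 1551--1579.

\bibitem[Cai and Wu(2014)]{cw} Cai, T.~T. and Wu, Y. (2014), ``Optimal detection of sparse mixtures against a given null distribution,'' \emph{IEEE Trans. Inform. Theory}, 60, 2217--2232.

\bibitem[Chesson and Ellner(1989)]{ce} Chesson, P.~L. and Ellner, S. (1989), ``Invasibility and stochastic boundedness in monotonic competition models,'' \emph{J. Math. Biol.}, 27, 117--138.

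\bibitem[Datta and Ghosh(2013)]{dg} Datta, J. and Ghosh, J.~K. (2013), ``Asymptotic properties of Bayes risk for the horseshoe prior,'' \emph{Bayesian Anal.}, 8, 111--132.

\bibitem[Donoho and Jin(2004)]{dj} Donoho, D. and Jin, J. (2004), ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, 32, 962--994.

\bibitem[Efron(2008)]{efron} Efron, B. (2008), ``Microarrays, empirical Bayes and the two-groups model,'' \emph{Statist. Sci.}, 23, 1--22.

\bibitem[Favaro and Fortini(2026)]{ff} Favaro, S. and Fortini, S. (2026), ``Quasi-Bayesian sequential deconvolution,'' arXiv:2408.14402, revised version.

\bibitem[Ghosh and Tokdar(2006)]{gt} Ghosh, J.~K. and Tokdar, S.~T. (2006), ``Convergence and consistency of Newton's algorithm for estimating mixing distribution,'' in \emph{Frontiers in Statistics}, Imperial College Press.

\bibitem[Lin and Tokdar(2026)]{lin} Lin, J. and Tokdar, S. (2026), ``Covariate-localized false discovery rates,'' arXiv:2609.09471.

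\bibitem[Martin(2012)]{martin} Martin, R. (2012), ``Asymptotically optimal nonparametric empirical Bayes via predictive recursion,'' arXiv:1210.5235.

\bibitem[Martin and Tokdar(2009)]{mt09} Martin, R. and Tokdar, S.~T. (2009), ``Asymptotic properties of predictive recursion: robustness and rate of convergence,'' \emph{Electron. J. Stat.}, 3, 1455--1472.

\bibitem[Martin and Tokdar(2012)]{mt12} Martin, R. and Tokdar, S.~T. (2012), ``A nonparametric empirical Bayes framework for large-scale multiple testing,'' \emph{Biostatistics}, 13, 427--439; arXiv:1106.3885.

\bibitem[Neuvial and Roquain(2012)]{nr} Neuvial, P. and Roquain, E. (2012), ``On false discovery rate thresholding for classification under sparsity,'' \emph{Ann. Statist.}, 40, 2572--2600.

\bibitem[Newton(2002)]{newton} Newton, M.~A. (2002), ``On a nonparametric recursive estimator of the mixing distribution,'' \emph{Sankhy\=a Ser. A}, 64, 306--322.

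\bibitem[Scott et~al.(2015)]{scott} Scott, J.~G., Kelly, R.~C., Smith, M.~A., Zhou, P., and Kass, R.~E. (2015), ``False discovery rate regression: an application to neural synchrony detection in primary visual cortex,'' \emph{J. Amer. Statist. Assoc.}, 110, 459--471.

\bibitem[Shamir and Zhang(2013)]{sz} Shamir, O. and Zhang, T. (2013), ``Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes,'' in \emph{Proceedings of the 30th International Conference on Machine Learning}, 71--79.

\bibitem[Tokdar et~al.(2009)]{tmg} Tokdar, S.~T., Martin, R., and Ghosh, J.~K. (2009), ``Consistency of a recursive estimate of mixing distributions,'' \emph{Ann. Statist.}, 37, 2502--2522.
\end{thebibliography}

\end{document}
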